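# When Does a Mixture of Products Contain Most Distributions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We locate the sharp threshold at which mixtures of $k$ product distributions of $n$ binary variables come to fill the probability simplex. The relative Lebesgue volume of the model passes from $o(1)$ to $1-o(1)$ at
$$k=\Big(\frac32+o(1)\Big)\frac{2^n\log_2\log_2\log_2 n}{\log_2 n\,\log_2\log_2 n}.$$
For the symmetric Dirichlet measure with parameter $\alpha$, the constant is $\frac12+\frac1\alpha$. It is determined by the smallest probabilities of the target distribution, which restrict the shapes of its mixture components. The result determines how far a volume estimate of Montúfar and Morton can be improved. It also shows that a mixture model can miss almost every distribution while a restricted Boltzmann machine with as many parameters contains them all.

## 1 Introduction

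A statistical model can be called large once it has full dimension, or once it contains every distribution. For the model $\mathcal M_{n,k}$ of mixtures of $k$ product distributions on $\{0,1\}^n$, these events are far apart. The first occurs near $k=2^n/(n+1)$ and the second at $k=2^{n-1}$. In between, both the model and its complement in the probability simplex $\mathcal P_n$ have positive volume.

Montúfar and Morton [4, Proposition 3.9] estimated the complement using distributions with $k+1$ strong modes, that is, states more likely than all their neighbors together. For $k<2^{n-1}$ they obtained a relative volume of at least $2^{-(k+1)n}$, times a factor of at most $2^{k+1}$. Strong modes cannot account for much of the simplex, since a uniformly random distribution has exactly one in expectation. This leaves the following problem.

**Problem 1.1.** For which $k$ does $\mathcal M_{n,k}$ occupy most of $\mathcal P_n$?

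Let $\operatorname{vol}_\alpha$ be the symmetric Dirichlet probability measure on $\mathcal P_n$ with parameter $\alpha>0$. It is the normalized Lebesgue volume for $\alpha=1$ and the normalized Fisher volume for $\alpha=\frac12$. Throughout, we write
$$N=2^n,\qquad \ell=\ln n,\qquad D=\log_2\ell,\qquad \kappa=\frac12+\frac1\alpha,$$
$$K_n=\frac{N\ln D}{\ell D}\sim\frac{2^n\log_2\log_2\log_2 n}{\log_2 n\,\log_2\log_2 n}.$$

**Theorem 1.2.** *Fix $\alpha,\varepsilon>0$ and let $n\to\infty$.*

1. *If $k\le(\kappa-\varepsilon)K_n$, then $\operatorname{vol}_\alpha(\mathcal M_{n,k})\to0$.*
2. *If $k\ge(\kappa+\varepsilon)K_n$, then $\operatorname{vol}_\alpha(\mathcal P_n\setminus\mathcal M_{n,k})\le\exp(-2^{n-o(n)})$.*

Below the threshold $\frac32K_n$, the estimate of [4] therefore improves to $1-o(1)$. Above it, and for $k<2^{n-1}$, the complement has Lebesgue volume $\exp(-2^{(1+o(1))n})$, so that estimate is tight on the doubly logarithmic scale.

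The restricted Boltzmann machine $\operatorname{RBM}_{n,m}$, taken with its closure, has as many parameters as $\mathcal M_{n,m+1}$. Montúfar and Rauh [5, Corollary 12] proved that it equals $\mathcal P_n$ when $m\ge C_0\,2^n(\ln n)/n$, for an absolute constant $C_0$. This gives a separation of the two models on almost all distributions.

**Corollary 1.3.** *If $C_0\,2^n(\ln n)/n\le m\le(\frac32-\varepsilon)K_n$, then $\operatorname{RBM}_{n,m}=\mathcal P_n$, while $\operatorname{vol}_1(\mathcal M_{n,m+1})\to0$.*

The constant has the following informal explanation. A useful component varies substantially in about $D$ coordinates, whose choice carries $\ell D$ nats. Matching all $N$ entries to relative accuracy $\delta$ in this way takes $N\ln(1/\delta)/(\ell D)$ components. Finer adjustments come from further coordinates that flip rarely. About $D$ such coordinates per component, each flipping with probability $a$, adjust the entries on the scale $a\sqrt D$. But a product distribution must also flip several of them at once. These multiple flips overfill the smallest entries of the target unless $D(Da)^\alpha$ is at most about one. The resulting accuracy is $\delta=D^{-\kappa}$.

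Section 2 gives definitions and background. Section 3 proves the restriction on components (Proposition 3.2) and the lower bound (Theorem 3.3). Section 4 constructs exact decompositions (Theorem 4.1) and completes the proof of Theorem 1.2. Section 5 discusses the result.

## 2 Mixtures of products and random tables

A *table* is a non-negative function on $\{0,1\}^n$, and its *mass* is the sum of its entries.

**Definition 2.1.** A *component* is a non-negative multiple of a product distribution. The *non-negative rank* $\operatorname{rk}(p)$ of a table is the least number of components with sum $p$. The model $\mathcal M_{n,k}$ consists of the distributions with $\operatorname{rk}(p)\le k$.

For $n\ge5$ this model has dimension $\min\{k(n+1),2^n\}-1$ [1], and it equals $\mathcal P_n$ exactly when $k\ge2^{n-1}$ [3]. Every rank from $\lceil2^n/(n+1)\rceil$ to $2^{n-1}$ occurs with positive volume [8, 11]. Seigal and Montúfar [10] described $\mathcal M_{3,3}$ by inequalities and estimated its volume as $75.3\%$. We know of no published result that locates the bulk of the volume for large $n$.

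The closest asymptotic work concerns Boolean functions. By results of Glagolev, Korshunov, and Kuznetsov, a random subset of the cube needs $\Theta(N/(\ell D))$ subcubes to be written as a union. Pippenger [6] reviews these results, gives an information-theoretic proof of the lower bound, and improves the upper bound using Rödl's nibble [9]. The staged packings in Sections 4.1 and 4.2 follow that line of work. The random rounding in Section 3 is a form of Maurey's empirical method [7].

From now on, $p$ has independent entries with density $s^{\alpha-1}e^{-s}/\Gamma(\alpha)$. Its normalization has law $\operatorname{vol}_\alpha$ and the same rank. We have
$$\Pr(p(x)<s)=\Theta(s^\alpha)\qquad(0<s\le1).\tag{1}$$
We fix $0<\gamma<\min\{\frac14,\frac1\alpha\}$ and take $n$ large. Implied constants may depend on $\alpha$ and $\gamma$. "With high probability" means with probability tending to one.

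A product distribution $\pi$ is specified by a most likely state $x_\pi$ and *flip probabilities* $a_i\in[0,\frac12]$, where $a_i$ is the probability of differing from $x_\pi$ in coordinate $i$. To *round* $a_i$ to $\{u,v\}$ is to replace it by a random variable with values $u,v$ and mean $a_i$.

**Observation 2.2.** Rounding flip probabilities independently gives a random product distribution $\tilde\pi$ with $\mathbb E\tilde\pi=\pi$, because $\pi$ is affine in each $a_i$.

**Observation 2.3.** If a component is supported on a $g$-dimensional subcube, then setting $u$ of its entries to zero leaves a table of rank at most $1+ug$. Indeed, a $g$-cube minus a point is a disjoint union of $g$ subcubes, and a component restricted to a subcube is a component.

Besides the Chernoff and Hoeffding bounds, we use Freedman's inequality [2]. If martingale differences have absolute value at most $a$ and conditional variances with sum at most $V$, then their sum has absolute value at least $s$ with probability at most $2\exp(-s^2/(2V+2as))$.

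## 3 When is a mixture too small?

We first show that almost all the mass in a decomposition of $p$ lies in components that have short approximate descriptions. We then count the descriptions.

### 3.1 Wide components and small entries

In this section, put $a=D^{-1-1/\alpha+\gamma}$. Thus $aD\to0$.

**Definition 3.1.** The *width* of a component is $w=\sum_i\min\{1,a_i/a\}$. The component is *wide* if $w>(1+\gamma)D$, and *narrow* otherwise.

**Proposition 3.2.** *With high probability, in every decomposition of $p$ into at most $N/\ell$ components, the wide components have total mass $O(ND^{-\kappa})$.*

*Proof.* Call a component $q=M\pi$ *peaked* if $\pi(x_\pi)>D^{\kappa+2}/\ell$. Summing over all components,
$$\sum_q q(x_\pi)\le 2D\,\frac N\ell+\sum_{x:\,p(x)>2D}p(x).$$
The last sum has expectation $O(N/\ell^2)$, so it is at most $N/\ell$ with high probability. The peaked components then have total mass at most $3ND^{-\kappa-1}$.

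*Reduction to one shape.* Put
$$d=\big\lfloor\log_2(\ell D^{-\kappa-2}/2)\big\rfloor\le D,\qquad t=\lfloor\gamma D/2\rfloor .$$
Call a product distribution *standard* if it is uniform in $d$ coordinates, has flip probability $a$ in $t$ others, and is constant in the rest. We claim that every wide, non-peaked $\pi$ dominates one third of a mixture of standard distributions.

Round each $a_i<a$ to $\{0,a\}$ and each $a_i\ge a$ to $\{a,\frac12\}$. The number $X$ of nonzero results has mean $w$ and variance at most $w$. Hence $X\ge d+t$ with probability $1-o(1)$. If more than $t$ results equal $a$, keep $t$ of them and round the others to $\{0,\frac12\}$.

Let the resulting $\tilde\pi$ have $d'$ uniform coordinates and $t'\le t$ coordinates with flip probability $a$. Either $t'=t$ or $d'+t'=X$. Moreover, $\tilde\pi(x_\pi)\ge2^{-d'-1}$, so Markov's inequality gives
$$\Pr(d'<d)\le2^d\pi(x_\pi)\le\tfrac12 .$$
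Thus $d'\ge d$ and $d'+t'\ge d+t$ with probability at least $\frac13$. A uniform bit is the average of two constant bits, and also of two bits with flip probability $a$. In this event $\tilde\pi$ is therefore a mixture of standard distributions. The claim follows from Observation 2.2.

*Standard distributions cannot avoid small entries.* Let $r$ be a large constant. The *shell* of a standard distribution is the part of its support where exactly $r$ of the $t$ biased coordinates are flipped. The distribution is constant on its shell. The size and probability of the shell are
$$\Sigma=2^d\binom tr=\Theta(\ell D^{r-\kappa-2}),\qquad \mu=\binom tr a^r(1-a)^{t-r}=\Theta((Da)^r).$$
Call $x$ a *hole* if $p(x)<\mu D^{-\kappa}$, and let $\beta$ be the probability of this event. By (1),
$$\beta\Sigma=\Theta\big(\ell D^{r\alpha\gamma-\kappa-2-\alpha\kappa}\big).$$
Choose $r$ so that $\beta\Sigma\ge\ell D^2$.

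Call a standard distribution *deficient* if its shell contains fewer than $\beta\Sigma/2$ holes. For a fixed standard distribution this has probability at most $e^{-\ell D^2/8}$. A given point lies in the support of at most $(2n)^{d+t}=e^{O(\ell D)}$ standard distributions. So it lies in the support of a deficient one with probability at most $n^{-4}$. By the Cauchy–Schwarz and Markov inequalities, with high probability the union of these supports has $p$-mass at most $N/n$. Also, with high probability there are at most $2\beta N$ holes.

Assume these events, which do not depend on the decomposition. Let $M$ be the total mass of the wide, non-peaked components. Then $p$ dominates a non-negative combination of non-deficient standard distributions of mass at least $M/3-N/n$. Comparing masses on the holes gives
$$\Big(\frac M3-\frac Nn\Big)\frac{\mu\beta}{2}\le2\beta N\cdot\mu D^{-\kappa}.$$
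Hence $M=O(ND^{-\kappa})$. ∎

### 3.2 Counting narrow mixtures

**Theorem 3.3.** *If $k\le(\kappa-\varepsilon)K_n$, then $\Pr(\operatorname{rk}(p)\le k)\to0$.*

*Proof.* For a suitable constant $C$, with high probability $\|p\|_1\le CN$, $\|p\|_2^2\le CN$, and the joint density of the entries at $p$ is at most $e^{CN}$. These statements follow from the law of large numbers. Suppose that they and the conclusion of Proposition 3.2 hold, and that $p$ is a sum of $k\le N/\ell$ components.

Discard the wide components. In each narrow component $q$, independently round every $a_i<a$ to $\{0,a\}$, obtaining $\tilde q$. These $a_i$ have sum at most $2aD$. Coordinate $i$ contributes the factor $1-2a_i+2a_i^2\ge\frac12$ to $\|q\|_2^2$. After rounding, its expected factor is
$$1-2a_i+2a_ia\le(1-2a_i+2a_i^2)(1+4a_ia).$$
Consequently,
$$\mathbb E\|\tilde q-q\|_2^2\le(e^{8a^2D}-1)\|q\|_2^2 .$$
The errors are independent and centered, and $\sum_q\|q\|_2^2\le\|p\|_2^2$ by non-negativity. So $\mathbb E\|\sum_q(\tilde q-q)\|_2^2=O(Na^2D)$.

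The expected total number of nonzero flip probabilities is at most $(1+\gamma)Dk$. By Markov's inequality, some outcome has at most $(1+2\gamma)Dk$ of them and also has $\ell_1$ error
$$O(Na\sqrt D)=O(ND^{-\kappa+\gamma}).$$
In this outcome, lower each mass to an integer and each flip probability exceeding $a$ to a multiple of $1/\ell$. A narrow component has at most $2D$ such flip probabilities, so the additional error is $O(ND/\ell)$.

We count the possible results, padding with zero components to have exactly $k$. There are at most $2^{N+k}$ multisets of base points. The masses and the numbers of nonzero flip probabilities form two lists of $k$ non-negative integers with sum $O(N)$, giving $e^{O(N)}$ choices. Each nonzero flip probability has at most $n\ell$ choices of coordinate and value. Hence $p$ is within $\ell_1$ distance $O(ND^{-\kappa+\gamma})$ of a fixed set of at most $\exp((1+3\gamma)k\ell D+O(N))$ tables.

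An $\ell_1$ ball of radius $s$ in $\mathbb R^N$ has volume at most $(2es/N)^N$. Therefore
$$\Pr(\operatorname{rk}(p)\le k)\le o(1)+\exp\big((1+3\gamma)k\ell D-(\kappa-\gamma)N\ln D+O(N)\big).$$
This tends to zero when $\gamma$ is small enough in terms of $\alpha$ and $\varepsilon$. ∎

## 4 When is a mixture large enough?

**Theorem 4.1.** $\mathbb E\operatorname{rk}(p)\le(\kappa+o(1))K_n$.

We represent the leading digits of $p$ by components that are constant on subcubes (Section 4.2). Components with rare flips remove almost all the remainder at negligible cost (Section 4.3). A fixed point argument makes the decomposition exact (Section 4.4). The first two constructions use the same random procedure.

### 4.1 Placing subcubes

Choose $\lfloor n^\gamma\rfloor$ disjoint blocks of $n_1=\lfloor n^{1-\gamma}\rfloor$ coordinates. Each point $x$ carries a *state* $\omega(x)$. Initially the states are independent and identically distributed.

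A *step* uses a new block. It is specified by a dimension $g\le\sqrt\ell$, a rate $\eta\le n^{-\gamma/2}$, and *weights* $\phi_z$ for $z\in\{0,1\}^g$. Each weight is a function of the state, takes values in $[0,e^{\sqrt\ell}]$, and has mean one under the current law of the state.

A *placement* is a map $\sigma(z)=x_0\oplus z_1e_{c_1}\oplus\dots\oplus z_ge_{c_g}$, where $x_0\in\{0,1\}^n$ and $c_1,\dots,c_g$ are distinct coordinates in the block. Let $P$ be the number of such ordered tuples of coordinates. Independently propose each placement a Poisson number of times, with mean
$$\frac\eta P\,\Phi(\sigma),\qquad \Phi(\sigma)=\prod_z\phi_z\big(\omega(\sigma(z))\big).$$
Accept a proposal if its image meets that of no other proposal. If an accepted $\sigma$ has $\sigma(z)=x$, we say that $x$ is *hit in role $z$*, and append this event to its state. The expected number of accepted placements is at most $\eta N$.

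The procedure is invariant under translations, so all states have the same law. Earlier steps act independently in the different subcubes spanned by the earlier blocks. Hence, before each step, the states within any subcube spanned by the new block are independent.

**Lemma 4.2.** *Suppose that every face $F$ of $\{0,1\}^g$ of dimension $s\ge1$ satisfies*
$$\sum_{z\in F}\ln\mathbb E\phi_z^2\le(1-2\gamma)s\ell.\tag{2}$$
*Then, given $\omega(x)$, the probability that $x$ is hit in role $z$ lies between $(1-n^{-\gamma/3})\eta\phi_z(\omega(x))$ and $\eta\phi_z(\omega(x))$.*

*Proof.* There are $P$ placements with $\sigma(z)=x$, so the conditional expected number of such proposals is $\eta\phi_z(\omega(x))$. We bound the expected number that are rejected.

Fix one such $\sigma$. If $\sigma'$ meets it and shares exactly $s$ directions with it, their intersection is the image of an $s$-face under each map. Independence, Cauchy–Schwarz, and (2) give
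$$\mathbb E[\Phi(\sigma)\Phi(\sigma')\mid\omega(x)]\le\phi_z(\omega(x))\,e^{2\sqrt\ell}\,n^{(1-2\gamma)s}.$$
One factor $e^{\sqrt\ell}$ bounds the possible weight of $\sigma'$ at $x$, and the other covers the case $s=0$. The number of these $\sigma'$ is at most $4^gP\,(g^2/(n_1-g))^s$. Thus the expected number of rejected proposals is at most
$$\eta^2\phi_z(\omega(x))\,4^ge^{2\sqrt\ell}\sum_{s\ge0}\Big(\frac{g^2n^{1-2\gamma}}{n_1-g}\Big)^s\le n^{-\gamma/3}\eta\phi_z(\omega(x)).$$
At most one accepted placement contains $x$, which proves the claim. ∎

Every run of the procedure below has $O(Dn^{\gamma/2})$ steps, so there are enough blocks.

### 4.2 Tables with few values

**Lemma 4.3.** *At any stage of such a run, let $Y(x)\ge0$ be a function of $\omega(x)$. Suppose it takes at most $b\le\ell^{O(1)}$ nonzero values, and $\Pr(Y(x)\ne0)\le\rho\le1$. Then*
$$\mathbb E\operatorname{rk}(Y)=O\Big(\frac{N\rho\ln(eb/\rho)}{\ell D}+\frac N{\ell^2}\Big).$$

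*Proof.* We partition each nonzero level set into subcubes, using a separate continuation of the run for each. Let $u$ be the probability that a point belongs to the level set and is still uncovered.

While $u\ge1/(b\ell^2)$, take a step with $\eta=n^{-\gamma/2}$ and with every weight equal to the indicator of that event divided by $u$. Let $g$ be the largest integer with $2^g\ln(e/u)\le g\ell/2$. Then $g\sim D$ and $2^g=\Theta(\ell D/\ln(e/u))$. Condition (2) holds because $2^s/s$ is nondecreasing on the positive integers.

The step uses at most $\eta N$ subcubes in expectation and lowers $u$ by $(1-o(1))\eta2^g$. So at most $n^{\gamma/2}$ steps occur. A level set of initial density $u_0$ costs
$$O\Big(\frac N{\ell D}\int_0^{u_0}\ln(e/u)\,du\Big)=O\Big(\frac{Nu_0\ln(e/u_0)}{\ell D}\Big).$$
Cover the remaining points individually, and sum over the level sets using concavity. ∎

The sizes of subcubes are powers of two, which would lose a constant factor in this argument. We avoid the loss by expanding the entries in a suitably chosen base.

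**Proposition 4.4.** *Let $\delta=D^{-c}$ with $c>0$ fixed. Suppose $Y$ has independent, identically distributed entries, which are multiples of $\delta$ in $[0,(\ln D)^2]$. Then*
$$\mathbb E\operatorname{rk}(Y)\le\Big(\frac{c}{1-3\gamma}+o(1)\Big)K_n.$$

*Proof.* Let $g$ be the largest integer with $(1-3\gamma)g\ell/2^g\ge\sqrt{\ln D}$, and put
$$b=\big\lfloor\exp\big((1-3\gamma)g\ell/2^g\big)\big\rfloor .$$
Then $g\sim D$ and $\ln b=\Theta(\sqrt{\ln D})$. The entries of $Y/\delta$ have at most $(c+o(1))\ln D/\ln b$ digits in base $b$. We treat each table of digits separately.

Pack each of its level sets as in Lemma 4.3, with this fixed $g$, as long as $u\ge1/(b\ln b)$. In that range $\ln(1/u)\le(1+o(1))\ln b$, so (2) holds. Over all level sets of the digit, the expected number of subcubes is at most
$$(1+o(1))\frac N{2^g}=(1+o(1))\frac{N\ln b}{(1-3\gamma)\ell D}.$$
By Lemma 4.3, the uncovered parts of the at most $b$ level sets cost $O(N/(\ell D))$ in total. This is of smaller order. Multiplying by the number of digits proves the claim. ∎

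### 4.3 Components with rare flips

**Proposition 4.5.** *Let $\delta=D^{-\kappa-(1+3/\alpha)\gamma}$, and fix any constant $C\ge1$. Using additional randomness, one can write $p$ as a sum of tables*
$$p=Y+Q+\mathbf 1_{\mathcal C}+R$$
*with the following properties.*

- *The table $Y$ satisfies the hypothesis of Proposition 4.4 for this $\delta$.*
- *$\mathbb E\operatorname{rk}(Q)=O(N/(\ell D))$.*
- *The set $\mathcal C$ contains each point independently with probability $\Theta(\ell^{-2})$.*
- *There is a number $\Delta=\Theta(\ell^{-C})$ such that $\min\{p(x)/2,\Delta/12\}\le R(x)\le\Delta$ for every $x$.*

*Proof.* We halve the remainder in successive rounds.

*Parameters.* Put $\theta=D^{-1/2}$ and $H=D^{1+\gamma}$. For $j\ge0$ put
$$a_j=2^{-j}D^{-1-1/\alpha-(2+3/\alpha)\gamma},\qquad t_j=\Big\lceil\min\big\{D^{1+2\gamma}2^{\alpha j/(2+2\alpha)},\,D^4\big\}\Big\rceil,\qquad\lambda_j=t_ja_j .$$
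Then $\delta=\theta Ha_0$. Let $J=O(D)$ be the first index with $Ha_J\le\ell^{-C}$, and set $\Delta=3Ha_J$. Direct substitution gives, uniformly in $j$,
$$\sum_{j<J}\frac H{t_j}=o(1),\qquad t_j\lambda_j^\alpha=O(D^{-\gamma}2^{-\alpha j/2}),\qquad\lambda_j=o(1),\qquad\lambda_j^2=o(Ha_j).\tag{3}$$

*Initialization.* At each point with $p(x)\ge2$, set aside a *token* of value one. Put each such point in $\mathcal C$ independently with probability $\ell^{-2}$. The tokens at these points form $\mathbf 1_{\mathcal C}$, and the other tokens are *available*.

Call $x$ *active* if $2Ha_0\le p(x)\le(\ln D)^2$. At an active point, subtract a further multiple $Y(x)$ of $\delta$ so that the remainder $R(x)$ lies in $[2Ha_0,2Ha_0+\delta)$. At other points put $Y(x)=0$.

At the start of round $j$, every active point will satisfy
$$|R(x)-2Ha_j|\le\theta Ha_j.\tag{4}$$
A point that violates (4) becomes permanently inactive. We also maintain two probability bounds. A point is inactive with probability $O(D^{-1-3\gamma})$, and it has an available token with probability at least $\rho_1=\frac12\Pr(p(x)\ge2)$. Both hold initially, the first by (1).

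*One round.* Write $a,t,\lambda$ for $a_j,t_j,\lambda_j$. Let $S=2^d$ be the largest power of two not exceeding $c_1\ell D$, where $c_1>0$ is a small constant. We use dimension $g=d+t$. The *order* of $z\in\{0,1\}^g$ is the number of ones in its last $t$ coordinates.

For each accepted placement, we subtract the component with value $a^i$ at the points of order $i$. A hit of order zero consumes an available token. All other hits are charged to $R$.

The weights are as follows.

- For order zero, use the indicator of having an available token, divided by its current probability.
- For order $i\ge2$, use the indicator of $p(x)\ge2^{i+j+1}\lambda^i$, divided by its probability $f_i$. By (3) these thresholds are $o(Ha_0)$. So $f_i\ge\frac12$, and all active points qualify.
- For order one, put $\zeta=\sum_{i\ge2}\binom ti a^{i-1}/(tf_i)=O(\lambda)$. Using the remainder at the start of the round, set
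$$h(x)=\mathbf 1_{\{x\text{ active}\}}\big(R(x)/a-H-\zeta\Lambda\big),$$
where $\Lambda$ solves the linear equation $\Lambda=\mathbb Eh(x)$. Use the weight $h/\Lambda$.

By (4), $\Lambda=(1+o(1))H$. On active points, $h=(1+o(1))H$ and $h$ varies within an interval of length $2\theta H$. The round consists of $T=\lceil n^{\gamma/2}\rceil$ steps at rate $\eta=\Lambda/(TSt)$.

*Verification of (2).* A face of dimension $s\ge1$ has at most $sS/d\le c_1s\ell$ points of order zero. Each contributes at most $\ln(1/\rho_1)$. For $i\ge1$, it has at most $sSt^{i-1}$ points of order $i$. A point of order one contributes
$$\ln\frac{\mathbb Eh^2}{(\mathbb Eh)^2}\le\ln\frac{1+2\theta^2}{\Pr(x\text{ active})}\le\frac3D .$$
For the higher orders, (1) and (3) give
$$\sum_{i\ge2}t^{i-1}\ln\frac1{f_i}=O\Big(\frac{2^{\alpha j}}t\sum_{i\ge2}(2^\alpha t\lambda^\alpha)^i\Big)=O\Big(\frac{D^{-2\gamma}}t\Big)\le\frac1D .$$
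The total is at most $c_1(\ln(1/\rho_1)+4)s\ell$. For small $c_1$ this is at most $s\ell/2$, so Lemma 4.2 applies.

*Keeping the remainder positive.* In each round, allow a point at most $3H/2$ hits of order one and at most $t^i$ hits of order $i\ge2$. Cancel any further hit by setting that entry of the component to zero.

By Lemma 4.2, these counts are dominated by binomial variables with means at most $(1+o(1))H$ and $2Ht^{i-1}=o(t^i)$, respectively. The expected number of cancellations per point and round is therefore
$$e^{-\Omega(H)}+\sum_{i\ge2}e^{-\Omega(t^i)}\le\ell^{-10}.$$
By Observation 2.3, all cancellations together cost $O(N/\ell^2)$ extra components in expectation.

If round $j$ is the last one that a point starts as active, then its final remainder is at least
$$(2-\theta)Ha_j-\tfrac32Ha_j-\sum_{j'\ge j}\sum_{i\ge2}\lambda_{j'}^i\ \ge\ \tfrac14Ha_j\ \ge\ \Delta/12.$$
A point with $p(x)<2Ha_0$ is charged at most $\sum_{j\ge0}\sum_{i\ge2}2^{-i-j-1}p(x)=p(x)/2$ in total. A point with $p(x)>(\ln D)^2$ is charged $o(1)$. This proves the lower bound on $R$.

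*Progress and cost.* Before cancellations, the charge to an active point in one round is a sum of $T$ variables in $[0,a]$. Given the point's own history, their conditional means sum to
$$(1-O(n^{-\gamma/3}))(ah+a\zeta\Lambda)=(1-O(n^{-\gamma/3}))(R-Ha).$$
Their conditional variances sum to $O(Ha^2)$. By Freedman's inequality, the charge differs from $R-Ha$ by more than $\theta Ha/2$ with probability $e^{-\Omega(\theta^2H)}=e^{-\Omega(D^\gamma)}$. If neither this nor a cancellation occurs, then (4) holds for $j+1$. Summing over $O(D)$ rounds preserves the bound on inactive points.

A round consumes the token at a given point with probability at most $T\eta S=\Lambda/t$. By (3) the total is $o(1)$, which preserves the bound on tokens. The expected number of placements in all rounds is at most
$$\sum_{j<J}\frac{2NH}{St_j}=o\Big(\frac N{\ell D}\Big).$$

*After the last round.* Active points now have $R\le\Delta$. At every point with $R>\Delta$, subtract a multiple of $\Delta/2$ that brings $R$ into $(\Delta/2,\Delta]$. On $\{p\le2D\}$, the subtracted table has $\ell^{O(1)}$ values and is nonzero with probability $O(D^{-1-3\gamma})$. Lemma 4.3 represents it at expected cost $o(N/(\ell D))$. The points with $p>2D$ number $O(N/\ell^2)$ in expectation and are treated individually. Finally, Lemma 4.3 represents the remaining available tokens at cost $O(N/(\ell D))$. Let $Q$ be the sum of these tables and the tables subtracted in the rounds. ∎

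### 4.4 Exact decompositions

**Lemma 4.6.** *If $C$ in Proposition 4.5 is large enough, then $\mathbb E\operatorname{rk}(\mathbf 1_{\mathcal C}+R)=O(N/\ell^2)$.*

*Proof.* Work within the subcubes spanned by the first $v=\lceil\ell^3\rceil$ coordinates. Assign each point to a neighbor in $\mathcal C$, if it has one. A point is unassigned with probability $e^{-\Omega(\ell)}$.

Introduce unknowns $y(x)\in[0,R(x)]$. For each unassigned $x$, take a point mass of size $y(x)$. For each $c\in\mathcal C$, let $I_c$ be the set of directions of its assigned neighbors, and take the component
$$q_c\Big(c\oplus\bigoplus_{i\in I}e_i\Big)=\prod_{i\in I}y(c\oplus e_i)\qquad(I\subseteq I_c),$$
which is zero elsewhere. It has value one at $c$, value $y(x)$ at each assigned neighbor $x$, and value at most $\Delta^i$ at distance $i$. Cancel its entry at a point $x$ at distance $i\ge2$ whenever $R(x)<(2v\Delta)^i$. These cancellations do not depend on $y$.

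Let $G_x(y)$ be the sum of the surviving entries at $x$ that come from points of $\mathcal C$ at distance at least two. There are at most $v^i$ points at distance $i$, so
$$0\le G_x(y)\le\sum_{i\ge2}2^{-i}R(x)\le R(x).$$
The continuous map $y\mapsto R-G(y)$ therefore sends the box $\prod_x[0,R(x)]$ into itself. By Brouwer's theorem it has a fixed point. At this point our tables sum exactly to $\mathbf 1_{\mathcal C}+R$.

For large $C$ we have $(2v\Delta)^2<\Delta/12$. A cancellation at distance $i$ then requires $p(x)<2(2v\Delta)^i$. By (1), the expected number of cancellations at $x$ is
$$O\Big(\sum_{i\ge2}\big(v(2v\Delta)^\alpha\big)^i\Big)\le\ell^{-6},$$
again for large $C$. Each costs at most $v$ components by Observation 2.3. Since $\mathbb E|\mathcal C|=O(N/\ell^2)$, the claim follows. ∎

*Proof of Theorem 4.1.* Propositions 4.4 and 4.5 and Lemma 4.6 give
$$\mathbb E\operatorname{rk}(p)\le\Big(\frac{\kappa+(1+3/\alpha)\gamma}{1-3\gamma}+o(1)\Big)K_n+O\Big(\frac N{\ell D}\Big).$$
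The last term is $o(K_n)$, and $\gamma$ can be arbitrarily small. ∎

### 4.5 Proof of Theorem 1.2

The first item is Theorem 3.3. For the second, partition the cube into parallel subcubes of dimension $n'=\lceil n/\ell\rceil$. The rank of $p$ is at most the sum of the ranks of its restrictions. These are $2^{n-n'}$ independent variables in $[0,2^{n'}]$.

Since $K_{n'}/2^{n'}\sim K_n/N$, Theorem 4.1 bounds the expectation of their sum by $(\kappa+o(1))K_n$. Hoeffding's inequality gives
$$\Pr\big(\operatorname{rk}(p)>(\kappa+\varepsilon)K_n\big)\le\exp\big(-\varepsilon^2\,2^{n-n'}(K_n/N)^2\big)=\exp(-2^{n-o(n)}).\qquad∎$$

## 5 Discussion

Although every non-negative rank between the generic rank and $2^{n-1}$ occurs with positive volume, almost all the volume lies at $(\kappa+o(1))K_n$. This exceeds the parameter count by a factor $n/(\log n)^{1+o(1)}$, and it is a vanishing fraction of the maximum rank.

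The constant depends on the measure. The term $\frac12$ comes from the square-root error of random rounding. The term $\frac1\alpha$ comes from the frequency of small entries in (1). In particular, for $k=\lfloor2K_n\rfloor$ the model fills almost all of the Lebesgue volume and almost none of the Fisher volume. These statements are asymptotic, and the iterated logarithms prevent useful estimates for small $n$.

Our analysis leaves several questions open:

- What is the second-order term of the threshold?
- How does the threshold behave when $\alpha$ tends to zero or infinity with $n$?
- What is the constant for variables with more than two states?
- How many components does a typical distribution need if a prescribed total variation error is allowed?
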